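# Learning in Higher Dimensional Consensus: Sharp Approximation Thresholds under a Norm Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** In higher dimensional consensus (HDC), the sensors of a network converge to linear combinations of the states of its anchors. The learning problem asks for sparse weights that bring this limit close to a target, while a bound $\varepsilon\in(0,1)$ on the norm of the sensor weights guarantees speed. Khan, Kar, and Moura minimize an upper bound on the error and prove Pareto-optimality with respect to a residual. We study the error itself. Their design is within a factor $(1+\varepsilon)/(1-\varepsilon)$ of the least error, and in the spectral norm this factor is tight. For that norm, we give one semidefinite program that achieves the factor $1/\sqrt{1-\varepsilon^2}$ on every network, with an error bound never larger than theirs. For each fixed rational $\varepsilon$, every smaller constant factor is NP-hard on directed networks. The same threshold holds for the Frobenius error under the spectral norm constraint. For the induced $1$- and $\infty$-norms, we prove that the threshold is $(1+\varepsilon)/(1-\varepsilon)$.

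## I. Introduction

This paper determines how accurately the weights of higher dimensional consensus (HDC) can be learned in polynomial time under the standard norm constraints. HDC, introduced by Khan, Kar, and Moura [1], is a linear iteration that covers sensor localization, leader-follower algorithms, and the distributed Jacobi method. Anchors hold fixed states. Sensors repeatedly combine the states they hear, with weights $B$ on anchors and $P$ on sensors. The limit is described by $(I-P)^{-1}B$, which should approximate a given matrix $W$. The constraint $\|P\|\le\varepsilon$ guarantees the rate of convergence.

The error $\|(I-P)^{-1}B-W\|$ is not convex. In [1], it is replaced by the utility $\|B+PW-W\|/(1-\|P\|)$. The main result, [1, Theorem 3], is that minimizers of the utility are Pareto-optimal for the residual $\|B+PW-W\|$ and the speed $\|P\|$, as long as $\varepsilon$ does not exceed the least norm of an exact solution. This leaves open the tradeoff between speed and the actual error. A short argument puts these minimizers within the factor $\Gamma$ of the least error, where throughout

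$$\Gamma=\frac{1+\varepsilon}{1-\varepsilon},\qquad \gamma=\frac1{\sqrt{1-\varepsilon^2}}.$$

We answer two questions.

**Design: a better convex program.** In the spectral norm, one semidefinite program (SDP) reduces the factor from $\Gamma$ to $\gamma$. At $\varepsilon=0.9$, the factor drops from $19$ to less than $2.3$. At $\varepsilon=0.99$, it drops from $199$ to less than $7.1$. A finer analysis of [1] cannot give this, since that design loses a factor arbitrarily close to $\Gamma$ with three sensors.

**Limits: the best possible factor.** For each fixed rational $\varepsilon\in(0,1)$, no polynomial-time method achieves a constant below $\gamma$ on directed networks, unless $\mathrm P=\mathrm{NP}$. For the induced $1$- and $\infty$-norms, the corresponding threshold is $\Gamma$. For every other rational $p>1$, $p\ne2$, even evaluating the induced $p$-norm to a prescribed accuracy is NP-hard [2].

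The closest later work is on graph filters. Coutino, Isufi, and Leus [3] design the same recursion, also by minimizing the residual. Iterative refinements for related filters appear in [4], and the geometric series bound behind the utility is also used in system level synthesis [5]. We know of no earlier factor below $\Gamma$ for this problem. Our SDP uses a completion of squares that is standard in robust control [6] and in convex bounds on simulation error [7]. What we add is the reverse bound and the proof that it is optimal. NP-hardness is known for several feedback design problems [8], [9], but those results do not give thresholds for HDC.

### A. Organization of the Paper

Section II fixes notation, and Section III states the main theorems. Section IV finds the worst case of the utility function. Section V develops the SDP. Sections VI and VII prove the hardness results, and Section VIII concludes.

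## II. Preliminaries

For matrices, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm. The norms $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are the largest absolute row sum and column sum. We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_j$ for a coordinate vector, and $A_i$ for row $i$ of a matrix $A$.

### A. Higher Dimensional Consensus

A directed graph $\mathcal G$ connects $K$ anchors and $M$ sensors. Sensor $i$ *hears* node $j$ if $j$ can send to $i$. A design $(B,P)\in\mathbb R^{M\times K}\times\mathbb R^{M\times M}$ is *admissible* if each sensor puts weight only on itself and on nodes it hears. As in [1], self-weights are always allowed, and weights may have either sign.

Given an induced norm and $\varepsilon\in(0,1)$, the *feasible* set $\mathcal F_\varepsilon$ consists of the admissible designs with $\|P\|\le\varepsilon$. For a feasible design, put

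$$L=I-P,\qquad X=L^{-1}B,\qquad E=X-W,\qquad R=B+PW-W=LE.$$

With anchor states $w$, the iteration $x(t+1)=Px(t)+Bw$ converges to $Xw$. Its distance to the limit shrinks by at least the factor $\varepsilon$ at each step.

### B. Label Cover

A Label Cover instance is a bipartite graph on $U\cup V$ with a map $\pi_{uv}:\mathbb Z_q\to\mathbb Z_q$ on each edge. A labeling $\ell:U\cup V\to\mathbb Z_q$ satisfies the edge $uv$ if $\pi_{uv}(\ell(u))=\ell(v)$. The *value* is the largest fraction of edges satisfied by one labeling. It also bounds the expected fraction for a random labeling. For $\mu\in\mathbb R^q$, define $(\pi_{uv}\mu)(b)=\sum_{a:\pi_{uv}(a)=b}\mu(a)$.

We use the following consequence of the PCP theorem and parallel repetition.

**Fact 1** ([10], [11]). *For every $\eta>0$, there are constants $q\ge2$, $D\ge1$ and a polynomial-time map from 3SAT formulas to Label Cover instances over $\mathbb Z_q$ in which every $u\in U$ has degree $D$. Satisfiable formulas give value $1$. Unsatisfiable formulas give value at most $\eta$.*

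## III. Problem Formulation

The steady state error and the utility of [1] are

$$e(B,P)=\|E\|,\qquad u(B,P)=\frac{\|R\|}{1-\|P\|}.$$

Let $e^*(\varepsilon)$ and $u^*(\varepsilon)$ be their minima over $\mathcal F_\varepsilon$. Both are attained, because the sublevel sets are compact. The function $e^*$ is the true tradeoff between performance and speed.

**Definition 1** (Approximate Pareto-optimality). A design in $\mathcal F_\varepsilon$ is *$c$-optimal* if its error is at most $c\,e^*(\varepsilon)$. Thus, no design that meets the speed requirement improves its error by more than the factor $c$.

We also consider the *Frobenius setting*, with error $\|E\|_F$ and constraint $\|P\|_2\le\varepsilon$. This is the root mean square error when the anchor states are white with unit variance.

**Theorem 1.** *Consider the spectral norm, any $\mathcal G$ and $W$, and $\varepsilon\in(0,1)$. Let $v(\varepsilon)^2$ be the optimal value of the SDP in Section V-A. Every optimal solution gives a design $(B^\star,P^\star)\in\mathcal F_\varepsilon$ with*

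$$e(B^\star,P^\star)\le v(\varepsilon)\le\min_{(B,P)\in\mathcal F_\varepsilon}\ \min\left\{u(B,P),\ \frac{e(B,P)}{\sqrt{1-\|P\|_2^2}}\right\}.\tag{1}$$

*In particular, this design is $\gamma$-optimal, and $v(\varepsilon)\le u^*(\varepsilon)$. With a trace objective, the SDP gives a $\gamma$-optimal design in the Frobenius setting. For rational data, a feasible design meeting these error bounds up to an additive $\xi>0$ is computable in time polynomial in the input length and $\log(1/\xi)$.*

**Theorem 2.** *Fix a rational $\varepsilon\in(0,1)$, a row of the table, and a constant $c\ge1$ below its threshold. Given a directed graph $\mathcal G$, a rational $W$, and a rational $t>0$, it is NP-hard to distinguish $e^*(\varepsilon)\le t$ from $e^*(\varepsilon)>ct$. This holds even if $\mathcal G$ is acyclic apart from self-loops.*

| Case | Norm of $E$ | Norm of $P$ | Threshold |
|---|---|---|---|
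| (i) | spectral or Frobenius | spectral | $\gamma$ |
| (ii) | induced $\infty$ | induced $\infty$ | $\Gamma$ |
| (iii) | induced $1$ | induced $1$ | $\Gamma$ |

The proofs are deferred to Sections V–VII. Each threshold is achieved: (i) by Theorem 1, and (ii) and (iii) by minimizing $\|R\|$ as in [1], which is then a linear program. We verify the last claim next.

## IV. Revisiting the Utility Function

For any induced norm, $R=LE$ gives

$$e(B,P)\le u(B,P)\le\frac{\|R\|}{1-\varepsilon}\le\Gamma\,e(B,P)\qquad\text{on }\mathcal F_\varepsilon.$$

Hence, every minimizer of $u$ or of $\|R\|$ is $\Gamma$-optimal. In the spectral norm this cannot be improved, even by refitting $B$ to the true error afterwards.

**Proposition 3.** *Consider the spectral norm, $\varepsilon\in(0,1)$, and $1\le c<\Gamma$. There is an instance with three sensors and two anchors in which every minimizer $(B^\circ,P^\circ)$ of $u$ or of $\|R\|_2$ over $\mathcal F_\varepsilon$ satisfies $e(B,P^\circ)>c\,e^*(\varepsilon)$ for every admissible $B$.*

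*Proof.* Choose $\alpha\in(0,1)$ with $c(1-\alpha\varepsilon)<1+\varepsilon$. Sensor 1 hears sensors 2 and 3. Sensor 2 hears sensor 1 and anchor 2. Sensor 3 hears both anchors. For large $H$, let

$$W=\begin{bmatrix}-\alpha&-(1+\alpha)H\\ 1&(1+\alpha)H\\ H&H^2\end{bmatrix}.$$

Let $P_0$ be the leading $2\times2$ block of $P$, and put

$$r=r(P_0)=(1-p_{11}+\alpha p_{12},\ \ 1-p_{22}+\alpha p_{21})^T.$$

For every feasible design, regardless of $B$,

$$R_{11}=-r_1+R_{12}/H,\qquad R_{21}=-r_2,\qquad R_{12}=H^2p_{13}+O(H).\tag{2}$$

Given $P_0$ with $\|P_0\|_2<\varepsilon$, set $p_{33}=0$ and choose $p_{13}=O(1/H)$ so that $R_{12}=0$. Choose $B$ so that $R_{22}=R_{31}=R_{32}=0$. For large $H$, this design is feasible, with residual $\|r\|_2$ and error $\|(I-P_0)^{-1}r\|_2$. Taking $P_0=dI$ and $P_0=-d\begin{bmatrix}0&1\\1&0\end{bmatrix}$, and letting $d\uparrow\varepsilon$, gives

$$\limsup_{H\to\infty}\ \min_{\mathcal F_\varepsilon}\|R\|_2\le\sqrt2(1-\varepsilon),\qquad \limsup_{H\to\infty}e^*(\varepsilon)\le\sqrt2\,\frac{1-\alpha\varepsilon}{1+\varepsilon}.\tag{3}$$

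Suppose the proposition fails along a sequence $H\to\infty$. By (3), the corresponding minimizers have $\limsup u\le\sqrt2$. So $R_{12}$ is bounded and $p_{13}\to0$. Pass to a subsequence on which $P_0\to\bar P$. By (2),

$$\|r(\bar P)\|_2\le\sqrt2\,(1-\|\bar P\|_2).$$

With $f=(1,1)^T/\sqrt2$ and $g=(1,-1)^T/\sqrt2$, we also have

$$\mathbf 1^Tr(\bar P)=2-(1-\alpha)f^T\bar Pf-(1+\alpha)g^T\bar Pg\ge2(1-\|\bar P\|_2).$$

Equality must hold, which forces $\bar P=dI$ with $d=\|\bar P\|_2$.

The errors of the designs $(B,P^\circ)$ are bounded by assumption, and they satisfy

$$(I-P_0)(E_{11},E_{21})^T=(R_{11}+p_{13}E_{31},\ R_{21})^T.$$

The right side tends to $-(1-d)\mathbf 1$, so $(E_{11},E_{21})\to(-1,-1)$. Thus $\liminf e(B,P^\circ)\ge\sqrt2$, which contradicts (3) and the choice of $\alpha$. ∎

## V. Learning: Semidefinite Formulation

The utility summarizes $I-P$ by the single number $1-\|P\|$. We retain the whole symmetric part of $I-P$, and we optimize a scale factor together with the weights.

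### A. The Program

The variables are a scalar $\lambda$, an admissible pair $(\tilde B,\tilde P)$, and a symmetric $K\times K$ matrix $Q$. Define the affine expressions

$$S=(2\lambda-1)I-\tilde P-\tilde P^T,\qquad \tilde R=\tilde B+\tilde PW-\lambda W.$$

> **Learning SDP.** Minimize the largest eigenvalue of $Q$ subject to
> $$1\le\lambda\le\frac1{1-\varepsilon},\qquad \begin{bmatrix}\varepsilon\lambda I&\tilde P\\ \tilde P^T&\varepsilon\lambda I\end{bmatrix}\succeq0,\qquad \begin{bmatrix}S&\tilde R\\ \tilde R^T&Q\end{bmatrix}\succeq0.\tag{4}$$
> Return $(B,P)=(\tilde B,\tilde P)/\lambda$. In the Frobenius setting, minimize $\operatorname{tr}Q$ instead.

The second constraint says that $\|P\|_2\le\varepsilon$. In terms of the returned design,

$$S=\lambda(L+L^T)-I,\qquad \tilde R=\lambda LE.$$

### B. Properties of the Feasible Solutions

The first lemma shows that $Q$ bounds the error. It is the completion of squares used in [6], [7].

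**Lemma 1.** *Every solution of (4) satisfies $Q\succeq E^TE$.*

*Proof.* We have $\lambda^2LL^T-S=(\lambda L-I)(\lambda L-I)^T\succeq0$. Hence, the last constraint in (4) remains true when $S$ is replaced by the positive definite matrix $\lambda^2LL^T$. The Schur complement then gives $Q\succeq\tilde R^T(\lambda^2LL^T)^{-1}\tilde R=E^TE$. ∎

The second lemma shows that little is lost when the scale is chosen well.

**Lemma 2.** *Let $(B,P)\in\mathcal F_\varepsilon$ and $r=\|P\|_2$. With $(\tilde B,\tilde P)=\lambda(B,P)$, each of the following choices satisfies (4):*

$$\text{(a)}\ \ \lambda=\frac1{1-r},\quad Q=\lambda^2R^TR;\qquad\qquad\text{(b)}\ \ \lambda=\frac1{1-r^2},\quad Q=\lambda E^TE.$$

*Proof.* The first two constraints hold because $r\le\varepsilon$. In (a), $L+L^T\succeq2(1-r)I$ gives $S\succeq I$. Since $Q=\tilde R^T\tilde R$, the last constraint follows. In (b),

$$S=\lambda\big((1+r^2)I-P-P^T\big)=\lambda\big(LL^T+r^2I-PP^T\big)\succeq\lambda LL^T.$$

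Therefore,

$$\begin{bmatrix}S&\tilde R\\ \tilde R^T&Q\end{bmatrix}\succeq\lambda\begin{bmatrix}L\\E^T\end{bmatrix}\begin{bmatrix}L\\E^T\end{bmatrix}^T\succeq0.\qquad∎$$

### C. Proof of Theorem 1

The constraints bound $\lambda$ and $\tilde P$. A bound on $Q$ then bounds $\tilde R$, and hence $\tilde B$. So the optimum is attained. Lemma 1 gives the first inequality in (1), and Lemma 2 gives the second. Taking traces in Lemma 1 and Lemma 2(b) proves the Frobenius statement.

For the running time, take $\lambda$ at the midpoint of its interval, $\tilde B=0$, $\tilde P=0$, and $Q=t_0I$. This point is strictly feasible for some $t_0$ of polynomial bit length. Adding the constraint $Q\preceq2Kt_0I$ changes neither optimum. The feasible set then contains a known ball and lies in another, with radii of polynomial bit length. For such an SDP, the ellipsoid method [12] finds a rational feasible point within $\xi^2$ of the optimum in the stated time. Lemma 1 applies to that point, and taking square roots gives the additive error $\xi$. ∎

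### D. Performance-Speed Tradeoff

The function $v$ is non-increasing, since the set (4) grows with $\varepsilon$. By Theorem 1, it encloses the true tradeoff:

$$\sqrt{1-\varepsilon^2}\;v(\varepsilon)\le e^*(\varepsilon)\le v(\varepsilon).$$

Suppose an error of at most $c_o$ is required at speed $\varepsilon$. If $v(\varepsilon)\le c_o$, the SDP supplies the weights. If $v(\varepsilon)>\gamma c_o$, no such weights exist. For small $\varepsilon$, the undecided range has relative width about $\varepsilon^2/2$, compared with about $2\varepsilon$ for the utility.

## VI. Hardness: Spectral Norm Constraint

We first show how additional anchors impose linear equations on the weights. This device is used in all three parts of Theorem 2.

### A. Normalized Weights and Pins

In each of our norms, feasibility gives $|p_{ii}|\le\varepsilon$. Define the *normalized weights* by $N_{ii}=0$ and $N_{ij}=p_{ij}/(1-p_{ii})$ for $j\ne i$. Row $i$ of $L$ is $1-p_{ii}$ times row $i$ of $I-N$. Since $B=LX$, for a given $P$, a matrix $X$ arises from an admissible $B$ exactly when

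$$X_{ik}=(NX)_{ik}\quad\text{whenever sensor $i$ does not hear anchor $k$}.\tag{5}$$

A *pin* at sensor $i$ is an equation $N_iz=h$, where $z_i=0$. To install it with strength $H$, we add an anchor that is heard by all sensors except $i$ and has target column $H(z+h\mathbf 1_i)$. Anchors that do not come from pins are called *main* anchors.

**Lemma 3.** *If $P$ satisfies a pin, the corresponding column of $E$ can be made zero. Conversely, in the induced $1$-, $2$-, or $\infty$-norm, every feasible design satisfies*

$$|N_iz-h|\le\Gamma\|E\|/H.$$

*In the $\infty$-norm, this bound holds for the sum of the violations of all pins at $i$.*

*Proof.* If the pin holds, its target column satisfies (5). In general, the pin's anchor $k$ has $|R_{ik}|=H(1-p_{ii})|N_iz-h|$. Now use $1-p_{ii}\ge1-\varepsilon$ and $\|R\|\le(1+\varepsilon)\|E\|$. ∎

Put $\tau=\varepsilon\gamma$, so that $1+\tau^2=\gamma^2$. The next lemma expresses the speed constraint in normalized weights.

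**Lemma 4.** *Suppose that the sensors form two classes, and that all links between distinct sensors go from the second class to the first. A matrix $N$ supported on these links comes from some $P$ with $\|P\|_2\le\varepsilon$ if and only if $\|N\|_2\le\tau$.*

*Proof.* Let $Y$ be the block of $N$ between the classes, and let $\Delta$ be the diagonal matrix of self-weights of the first class. If $\|P\|_2\le\varepsilon$, then $\Delta^2+(I-\Delta)YY^T(I-\Delta)\preceq\varepsilon^2I$. Hence,

$$YY^T\preceq(\varepsilon^2I-\Delta^2)(I-\Delta)^{-2}\preceq\tau^2I.$$

The last step uses the identity $\varepsilon^2(1-d)^2-(1-\varepsilon^2)(\varepsilon^2-d^2)=(d-\varepsilon^2)^2$.

Conversely, take $\Delta=\varepsilon^2I$ and zero self-weights in the second class. Then $\|P\|_2^2\le\varepsilon^4+(1-\varepsilon^2)^2\tau^2=\varepsilon^2$. ∎

### B. Proof of Theorem 2(i)

*Construction.* Fix a small rational $a\in(0,\min\{1,\tau/2\})$. Constants in $O(\cdot)$ depend only on $\varepsilon$. Lemma 6 in the Appendix converts a formula into a rational $n\times n$ orthogonal projector $A$. If the formula is satisfiable, $\ker A$ contains a vector in $\{\pm1\}^n$. Otherwise,

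$$\|z\|_2\le a\sqrt n\,\|z\|_\infty\qquad\text{for all }z\in\ker A.\tag{6}$$

Let $\theta=a^4/n$. By bisection, find a rational $b>0$ such that $\sigma^2=a^2+b^2$ lies in $[\tau^2-\theta,\tau^2]$. Put

$$G=\begin{bmatrix}-aA\\ bA\end{bmatrix},\qquad\text{so that}\quad G^TG=\sigma^2A.$$

There are $n$ main anchors and four groups $\Omega_1,\dots,\Omega_4$ of $n$ sensors each. On the main anchors, the target is $I$ for $\Omega_1$ and zero for the other groups. The links are as follows.

- Every sensor outside $\Omega_1$ hears all main anchors.
- Every sensor in $\Omega_1\cup\Omega_2$ hears all of $\Omega_3$.
- Every sensor in $\Omega_2$ hears all of $\Omega_4$.
- The $k$th sensor of $\Omega_1$ hears the $k$th sensor of $\Omega_4$.

The block of $N$ with rows $\Omega_1\cup\Omega_2$ and columns $\Omega_3\cup\Omega_4$ therefore has the form

$$Y=[\,Y^{(3)}\ \ Y^{(4)}\,],\qquad Y^{(4)}=\begin{bmatrix}\operatorname{diag}(z)\\F\end{bmatrix}.$$

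Install the equations $Y^{(3)}=G$ and $F\mathbf 1=0$, entry by entry, as pins of strength $H=2\Gamma n^2/\theta$.

Let $Y'$ consist of the first $n$ rows of $Y$. Let $E'$ be the $3n\times n$ submatrix of $E$ on the rows $\Omega_1,\Omega_3,\Omega_4$ and the main anchors. On these anchors, (5) is equivalent to

$$CE'=-I,\qquad C=[\,I\ \ -Y'\,].\tag{7}$$

*Satisfiable case.* Take $s\in\ker A\cap\{\pm1\}^n$, and set

$$Y^{(3)}=G,\qquad Y^{(4)}=\begin{bmatrix}bI\\aA\end{bmatrix}\operatorname{diag}(s).$$

All pins hold. The two blocks have orthogonal ranges and norms at most $\sigma\le\tau$, so Lemma 4 gives a feasible $P$. Choose $E'=-C^T(CC^T)^{-1}$, and make all other entries of $E$ zero. Since $CC^T=(1+b^2)I+a^2A$, we get $E'^TE'\preceq I/(1+b^2)$. As $1+b^2\ge\gamma^2-2a^2$,

$$\max\{\|E\|_2,\ \|E\|_F/\sqrt n\}\le(\gamma^2-2a^2)^{-1/2}.\tag{8}$$

*Unsatisfiable case.* We show that every feasible design satisfies

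$$\min\{\|E\|_2,\ \|E\|_F/\sqrt n\}\ge1-O(a^2).\tag{9}$$

We may assume $\|E\|_2\le\sqrt n$, since otherwise (9) is immediate. Lemmas 3 and 4 give

$$\|Y^{(3)}-G\|_F\le\theta,\qquad\|F\mathbf 1\|_2\le\theta,\qquad\|Y\|_2\le\tau.$$

It follows that

$$Y^{(4)}Y^{(4)T}\preceq\tau^2I-Y^{(3)}Y^{(3)T}\preceq(\tau^2+2\tau\theta)I-GG^T.$$

Multiplying by $G^T$ on the left and by $G$ on the right gives

$$\|G^TY^{(4)}\|_2^2\le\sigma^2(\tau^2+2\tau\theta-\sigma^2)=O(\theta).$$

So the vector $G^TY^{(4)}\mathbf 1=-aAz+bAF\mathbf 1$ has length $O(\sqrt{\theta n})=O(a^2)$. Hence, $\|Az\|_2=O(a)$.

The vector $z-Az$ lies in $\ker A$, and its entries are at most $\tau+O(a)$ in magnitude. By (6), $\|z\|_2=O(a)\sqrt n$. Therefore,

$$\|Y'\|_F\le a\sqrt n+\theta+\|z\|_2=O(a)\sqrt n.$$

Taking the trace in (7), we obtain

$$n\le\|C\|_F\|E'\|_F\le\sqrt{n(1+O(a^2))}\ \|E'\|_F.$$

Both quantities in (9) are at least $\|E'\|_F/\sqrt n$, so (9) follows.

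The ratio of the bounds in (9) and (8) tends to $\gamma$ as $a\to0$. For a small fixed $a$, it exceeds $c$, and a suitable rational $t$ can be computed from (8). The construction takes polynomial time, and its graph is acyclic. ∎

## VII. Hardness: Row and Column Sum Norms

Both reductions rest on the identity $\Gamma=1+2\sum_{t\ge1}\varepsilon^t$. For a satisfiable formula, the errors that travel along links cancel, and an error of $1$ remains. Otherwise, almost nothing cancels, and the whole series appears.

### A. A Layered Network

Fix an integer $T\ge1$ and a rational $\beta\in(0,\varepsilon)$, and put $\kappa=\varepsilon-\beta$. Apply Fact 1 to the same formula $T$ times. This gives instances on $U_t\cup V_t$ with parameters $\eta_t,q_t,D_t$, where we choose the $\eta_t$ successively so that

$$\sqrt{\eta_t}\ \prod_{s<t}q_sD_s\le\beta/T.\tag{10}$$

Set $q_0=q_{T+1}=1$.

For $0\le t\le T$, a *node of layer $t$* is a $T$-tuple whose $s$th coordinate lies in $V_s\times\mathbb Z_{q_s}$ for $s\le t$, and in $U_s\times\mathbb Z_{q_s}$ for $s>t$. Each node $i$ of layer $t$ owns main anchors $(i,b)$, $b\in\mathbb Z_{q_t}$.

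Let $i$ be in layer $t-1$, with $t$th coordinate $(u,k)$. Its *children* are obtained by replacing this coordinate with $(v,h)$, where $v$ is a neighbor of $u$ and $h\in\mathbb Z_{q_t}$. For such a child $j$, define the row vector $g_{ij}=\mathbf 1_{(j,h-k)}$, indexed by the main anchors. For $a\in\mathbb Z_{q_t}$, let $y_{ia}$ be the distribution of the child with coordinate $(v,\pi_{uv}(a)+k)$, for a uniformly random neighbor $v$ of $u$.

Nodes of layer $T$ have a single child, a common *sink*. For these nodes, $g_{ij}=0$ and $y_{i0}$ is the point mass at the sink.

An *option* of a node $i$ in layer $t$ is a pair $o=(b,a)\in\mathbb Z_{q_t}\times\mathbb Z_{q_{t+1}}$. Put

$$y_{io}=y_{ia},\qquad r_{io}=\mathbf 1_{(i,b)}+\kappa\sum_jy_{io}(j)\,g_{ij}.$$

Given a probability vector $\mu_i$ on the options of each node, define recursively

$$Z_{\rm sink}=0,\qquad Z_i=\sum_o\mu_i(o)\Big(r_{io}-\kappa\sum_jy_{io}(j)Z_j\Big).\tag{11}$$

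**Lemma 5.** *If the formula is satisfiable, some choice of the $\mu_i$ gives $\|Z_i\|_1=1$ at every node of every layer. Otherwise, every choice has a node with*

$$\|Z_i\|_1\ge1+2(1-\beta)\sum_{t=1}^T\kappa^t.$$

*Proof.* In the satisfiable case, fix satisfying labelings. A node of layer $t$ takes $b$ and $a$ to be the labels of the vertices in its coordinates $t$ and $t+1$, or zero if that coordinate does not exist. Backward induction gives $Z_i=\mathbf 1_{(i,b)}$, because $Z_j=g_{ij}$ whenever $y_{ia}(j)>0$.

Now suppose the formula is unsatisfiable. Let $d_i$ be the distribution of $b$ under $\mu_i$, viewed as a vector on the anchors of $i$. Put $y_i=\sum_o\mu_i(o)y_{io}$ and

$$s(i)=\sum_jy_i(j)\langle g_{ij},d_j\rangle.$$

This number measures the cancellation at $i$. We first bound its average.

Consider the nodes of layers $t-1$ and $t$ with all coordinates except the $t$th fixed, and name them by that coordinate. Let

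$$m_{vk}=\sum_bd_{(v,b+k)}(b).$$

For each $v$, the average of $m_{vk}$ over $k$ is $1$. For each $k$, label the vertices of the $t$th instance independently. Vertex $u$ draws its label $a$ according to $\mu_{(u,k)}$. Vertex $v$ draws $b$ with probability $d_{(v,b+k)}(b)/m_{vk}$, or arbitrarily if $m_{vk}=0$.

Take $k$ and the edge $uv$ uniformly at random, and set

$$\nu=d_{(v,\pi_{uv}(a)+k)}(\pi_{uv}(a))\in[0,1].$$

With the convention $0/0=0$, the bound on the value gives $\mathbb E[\nu/m_{vk}]\le\eta_t$. By Cauchy–Schwarz,

$$\mathbb E_{u,k}\,s((u,k))=\mathbb E\,\nu\le\mathbb E\sqrt\nu\le\sqrt{\mathbb E[\nu/m_{vk}]\ \mathbb E[m_{vk}]}\le\sqrt{\eta_t}.\tag{12}$$

Next, choose a node $i_0$ of layer $0$ uniformly. Its descendants in layer $t-1$ keep its coordinates $t,\dots,T$. Their first $t-1$ coordinates range over a set of size at most $\prod_{s<t}q_sD_s$, which depends only on the first $t-1$ coordinates of $i_0$. By (10) and (12), the expected sum of $s(i)$ over $i_0$ and its descendants in layers below $T$ is at most $\beta$. Fix an $i_0$ for which this sum is at most $\beta$.

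Let $i_0,i_1,\dots,i_T$ be the random walk with transition probabilities $y_i$. Expanding (11) gives

$$Z_{i_0}=d_{i_0}+\sum_{t=1}^T(-1)^{t-1}\kappa^t\ \mathbb E\big[g_{i_{t-1}i_t}-d_{i_t}\big].$$

Distinct nodes own disjoint anchors. Moreover, given $i_0$, the node $i_t$ determines $i_{t-1}$. So the contributions of different paths have disjoint supports. Since $\|g_{ij}-d_j\|_1=2(1-\langle g_{ij},d_j\rangle)$, we conclude that

$$\|Z_{i_0}\|_1=1+2\sum_{t=1}^T\kappa^t\big(1-\mathbb E\,s(i_{t-1})\big)\ge1+2(1-\beta)\sum_{t=1}^T\kappa^t.\qquad∎$$

### B. Proof of Theorem 2(ii)

We realize (11) by HDC. Make each node, and the sink, a sensor. These sensors hear no main anchor and have target zero on the main anchors. For each option $o$ of node $i$, add a *helper* sensor $io$ that hears all main anchors and has target $r_{io}/\beta$. Node $i$ hears its helpers and its children.

Write $N_{i,io}=\beta x_i(o)$. With strength $H=\Gamma^2/\beta^3$, install the pins

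$$\beta\sum_ox_i(o)=\beta,\qquad N_{ij}+\kappa\sum_ox_i(o)y_{io}(j)=0\quad\text{for each child }j.$$

The instance is acyclic. It has polynomial size, because $T$ and all $q_t,D_t$ are constants.

*Satisfiable case.* Use zero self-weights, take $x_i=\mu_i$ from Lemma 5, and satisfy the pins. Each node has absolute row sum $\beta+\kappa=\varepsilon$. Give zero error to the helpers and to the pin columns. Then (5) reduces to (11), and $\|E\|_\infty=1$.

*Unsatisfiable case.* Consider a feasible design with $\|E\|_\infty\le\Gamma$. By Lemma 3, the violations at each node sum to at most $\beta^3$. In particular, $\sum_ox_i(o)\ge1-\beta^2$. We also have

$$\|N_i\|_1\le\frac{\varepsilon-|p_{ii}|}{1-|p_{ii}|}\le\varepsilon.$$

Thus $\beta\|x_i\|_1+\kappa(1-\beta^2)-\beta^3\le\varepsilon$, which gives $\|x_i\|_1\le1+\beta$. The negative part of $x_i$ therefore has mass at most $\beta$, and the positive part has mass within $\beta$ of $1$. Normalizing the positive part yields a probability vector $\mu_i$ with $\|x_i-\mu_i\|_1\le2\beta$.

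Restrict all rows to the main anchors. By (5), $E_{\rm sink}=0$ and

$$E_i=\sum_ox_i(o)\,(r_{io}+\beta E_{io})+\sum_{j\text{ child of }i}N_{ij}E_j.$$

Since $\|r_{io}\|_1\le2$, these rows satisfy (11) up to an $\ell_1$ error of at most

$$4\beta+\beta(1+\beta)\Gamma+(\beta^3+2\beta)\Gamma\le9\beta\Gamma.$$

Backward induction gives $\|E_i-Z_i\|_1\le9\beta\Gamma/(1-\varepsilon)$. By Lemma 5,

$$\|E\|_\infty\ge1+2(1-\beta)\sum_{t=1}^T(\varepsilon-\beta)^t-\frac{9\beta\Gamma}{1-\varepsilon}.$$

This exceeds $c$ when $T$ is large and $\beta$ is small. ∎

### C. Proof of Theorem 2(iii)

*Construction.* Fix $T\ge1$ and a rational $0<\beta<\min\{\varepsilon,1/\Gamma\}$. Apply Fact 1 with $\eta=\beta$, and let $\omega_v$ be the fraction of edges incident to $v\in V$.

There is one main anchor. The sensors are:

- a source $s$ and a terminal $f$;
- label sensors $(w,a)$, for $w\in U\cup V$ and $a\in\mathbb Z_q$;
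- auxiliary sensors $g_v,g_v'$, for $v\in V$;
- two chains $h_1,\dots,h_T$ and $h_1',\dots,h_T'$.

Only $s$ and $f$ hear the main anchor. The target is $1/\beta$ at $s$, is $\varepsilon^t$ at $h_t$, and is zero elsewhere. The table lists all links between sensors.

| Sensor | Hears | Normalized weights |
|---|---|---|
| $(v,b)$, $v\in V$ | $g_v,\ g_v',\ s$ | $\varepsilon x_v(b),\ \ \varepsilon\frac{1-x_v(b)}{q-1},\ \ \beta\omega_vx_v(b)$ |
| $h_1$ | every $(w,a)$ | $\varepsilon y_w(a)$ |
| $h_1'$ | every $(w,a)$ | $\varepsilon y_w'(a)$ |
| $h_{t+1}$, respectively $h_{t+1}'$ | $h_t$, respectively $h_t'$ | $\varepsilon$ |
| $f$ | $h_T,\ h_T'$ | $\varepsilon/(1-\varepsilon)$ each |

The real parameters $x,y,y'$ are subject only to

$$\sum_ay_w(a)=1,\qquad\sum_ay_w'(a)=q-1,\qquad y_v=\pi_{uv}y_u\ \text{ on every edge}.$$

Each of these requirements, including those in the table, is an affine equation within one row of $N$. Install them as pins of strength $H$. The graph is acyclic.

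*Satisfiable case.* Let $x_v$ and $y_w$ be the indicator vectors of a satisfying labeling, and let $y_w'=\mathbf 1-y_w$. Set $p_{ff}=\varepsilon$ and all other self-weights to zero. Every absolute column sum of $P$ is at most $\varepsilon$. Give zero error to $s$, to $f$, and to the pin columns. By (5), the main column has

$$X_{(v,b)}=\omega_vx_v(b),\qquad X_{h_t}=\varepsilon^t,\qquad X_{h_t'}=0.$$

Only the sensors $(v,b)$ have errors, and $\|E\|_1=1$.

*Unsatisfiable case.* Consider a feasible design with $\|E\|_1\le\Gamma$. We write $\approx$ and $\lesssim$ for relations that hold up to an additive $\mathrm{poly}(M)/H$. All normalized weights, and all entries in the main column of $X$, are bounded by constants. The sums and products below therefore preserve this form of error. By Lemma 3, all pins hold in this sense.

Since $1-p_{ff}\ge1-\varepsilon$, the terminal puts weight $\gtrsim\varepsilon$ on both $h_T$ and $h_T'$. Their column constraints force their self-weights to be $\approx0$. Their actual weights then agree approximately with their normalized weights. Repeating the argument backward, all self-weights on the chains are $\approx0$.

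The column of a label sensor $j=(w,a)$ now gives

$$|p_{jj}|/\varepsilon+|y_w(a)|+|y_w'(a)|\lesssim1.$$

On the other hand, $\sum_a(y_w(a)+y_w'(a))\approx q$. So all these inequalities are approximately tight, and

$$p_{jj}\approx0,\qquad y_w(a)\gtrsim0,\qquad y_w'(a)\approx1-y_w(a).$$

The columns of $g_v$ and $g_v'$ next give $\|x_v\|_1\lesssim1$ and $\|\mathbf 1-x_v\|_1\lesssim q-1$. The latter implies $\sum_bx_v(b)\gtrsim1$. Hence, all $x_v$ and $y_u$ are approximately probability vectors. Drawing labels independently from the nearby probability vectors shows that

$$\phi:=\sum_v\omega_v\langle x_v,y_v\rangle\approx\mathbb E_{uv}\langle x_v,\pi_{uv}y_u\rangle\lesssim\beta.$$

Let $\rho=\beta X_s$, so that $|\rho-1|\le\beta\Gamma$. By (5), the main column of $X$ vanishes at the auxiliary sensors and at the sensors $(u,a)$, $u\in U$. It also satisfies

$$X_{(v,b)}\approx\rho\,\omega_vx_v(b),\qquad X_{h_t}\approx\rho\phi\,\varepsilon^t,\qquad X_{h_t'}\approx\rho(1-\phi)\varepsilon^t.$$

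Adding the errors at these sensors gives

$$\|E\|_1\gtrsim\rho+(1+\rho-2\rho\beta)\sum_{t=1}^T\varepsilon^t.$$

The right side tends to $\Gamma$ as $T\to\infty$ and $\beta\to0$. Fix $T$ and $\beta$ so that it exceeds $c$ by a positive constant for all $|\rho-1|\le\beta\Gamma$. Then take $H$ to be a sufficiently large polynomial in $M$. ∎

## VIII. Conclusions

We studied learning in HDC with the steady state error as the objective. Under a spectral norm constraint, one SDP comes within the factor $1/\sqrt{1-\varepsilon^2}$ of the least spectral or Frobenius error. Under the induced $1$- and $\infty$-norms, the residual method of [1] comes within the factor $(1+\varepsilon)/(1-\varepsilon)$. For each fixed rational $\varepsilon$, these are the best constant factors achievable in polynomial time on directed networks, unless $\mathrm P=\mathrm{NP}$.

As in the Learning Problem of [1], we measure speed by a norm of $P$. We have not treated a constraint on the spectral radius alone. The hardness results also leave room for better factors on special networks, such as undirected ones.

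## Appendix: A Gap Problem for Subspaces

Encoding Label Cover by linear consistency equations is a known technique [13], [14]. A related gap theorem for sign vectors in a subspace follows from [14], and constant-factor hardness of norm maximization over polytopes is due to Brieden [15]. We prove the form that Section VI needs.

**Lemma 6.** *For each fixed $a>0$, a 3SAT formula can be converted in polynomial time into a rational $n\times n$ orthogonal projector $A$ with the following properties. If the formula is satisfiable, $\ker A$ meets $\{\pm1\}^n$. Otherwise, (6) holds.*

*Proof.* Apply Fact 1 with $\eta=a^2/2$, and fix an integer $m\ge2/a^2$. Consider the families of real vectors $\mu_w\in\mathbb R^q$, $w\in U\cup V$, with $\mu_v=\pi_{uv}\mu_u$ on every edge. Map each family to a vector $z$ with the following coordinates:

- $\langle\sigma,\mu_u\rangle$, for each $u\in U$ and $\sigma\in\{\pm1\}^q$;
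- $m$ copies of $\langle\sigma,\mu_v\rangle$, for each edge $uv$ and $\sigma\in\{\pm1\}^q$.

The image is a rational subspace. Let $A$ project onto its orthogonal complement. It is computable by Gaussian elimination. The indicator vectors of a satisfying labeling give $z\in\{\pm1\}^n$.

Suppose the formula is unsatisfiable, and scale $z$ so that $\|z\|_\infty=1$. The first group of coordinates gives $\|\mu_u\|_1\le1$. Hence, $\|\mu_v\|_1\le1$ on every edge $uv$. Label $u$ randomly, using each label $l$ with probability at least $|\mu_u(l)|$. Label $v$ by a coordinate of $\mu_v$ of largest magnitude.

By the consistency equations, the edge $uv$ is satisfied with probability at least $\|\mu_v\|_\infty\ge\|\mu_v\|_2^2$. Thus $\mathbb E_{uv}\|\mu_v\|_2^2\le\eta$. This expectation is the mean square of the second group of coordinates. The first group forms at most a fraction $1/m$ of all coordinates. Therefore, $\|z\|_2^2/n\le\eta+1/m\le a^2$. ∎
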